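# The Price of Learning from Training Error Alone: Exact Teacher-Size Scaling Exponents under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziugaite and Roy (2025) measure data complexity by the size of the smallest quantized teacher network with excess risk $\varepsilon$. When this size is $O(\varepsilon^{-p})$, their bound for Gibbs posteriors decays as $n^{-1/(p+1)}$ without label noise and as $n^{-1/(p+2)}$ with it. We determine how much of this loss can be recovered. We consider binary classification problems whose Bayes labels have complexity $O(\varepsilon^{-p})$, $p\ge1$, with no further assumption on the noise. Suppose that a learner splits its sample into $k$ folds, independently of the data, and sees only how many mistakes each classifier makes on each fold. We prove that the best scaling exponent it can guarantee is exactly
$$\frac{1}{p+1+\frac{2}{k+1}}.$$
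Gibbs posteriors for the 0–1 loss have $k=1$, so no architecture, temperature, or data-independent prior improves on $1/(p+2)$. In contrast, a Gibbs posterior whose prior depends on the unlabeled training inputs attains $1/(p+1)$, which is optimal among all learners.

## 1 INTRODUCTION

A scaling law reflects both the data and the learner. To read the complexity of the data off a scaling law, one needs to know how much of the exponent is due to each.

Dziugaite and Roy (2025) model training as sampling from a Gibbs posterior. They describe the data by the size $\mathcal C(\varepsilon)$ of the smallest teacher with excess risk $\varepsilon$. For $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$ they obtain the exponent $1/(p+1)$ if the Bayes error is zero, and $1/(p+2)$ otherwise. Is the second exponent the fault of the analysis, the data, or the learner?

To separate these causes, we start from a noise-free task of complexity $O(\varepsilon^{-p})$ and corrupt its labels in any way that preserves the Bayes classifier. For $p\ge 1$, the learner is at fault. The noise need not change the exponent at all, yet it can force any Gibbs posterior with a data-independent prior down to $1/(p+2)$.

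The reason is a loss of information. Training errors reveal the difference between the numbers of positive and negative labels at each input, but not their sum. A rare input that is reliably negative can therefore look like a frequent, slightly positive input with unlucky labels. Comparing several folds recovers part of the missing information, and we find the exact exponent for each number of folds.

**Prior Work** Teacher-based bounds for random interpolating networks are due to Buzaglo et al. (2024), and Dziugaite and Roy (2025) extend them to Gibbs posteriors and scaling laws.

The negative result closest to ours is by Kearns et al. (1997). They show that no model selection rule based on a fixed trade-off between training error and complexity suits both clean and noisy problems, and contrast this with cross-validation. Lecué (2007) shows that penalized empirical risk minimization can be suboptimal for aggregation, where exponential weights are optimal. Grünwald and Langford (2007) and Zhu, Ohannessian, and Srebro (2026) construct priors for which Bayesian and PAC-Bayesian classifiers are inconsistent, a failure that stronger regularization removes. Our lower bound is a polynomial gap in the rate that persists under all three remedies: it holds for every data-independent prior and every temperature, for exponentially weighted votes, and for cross-validation with any fixed number of folds.

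For unrestricted learners, the exponents $1/(p+2)$ and $1/(p+1)$ are familiar under entropy assumptions (Yang, 1999; Audibert, 2004; Han, 2021). Our upper bound uses chaining with a prior (Audibert and Bousquet, 2007; see also Li and Xu, 2026) and variance bounds based on disagreement (Catoni, 2007). Comparing parts of a sample to build a penalty is also an established idea (Bartlett, Boucheron, and Lugosi, 2002). To our knowledge, the lower bound for each finite $k$ and the matching upper bound for $2\le k<\infty$ are new.

### 1.1 Contributions

- In Section 3, we prove the lower bound for every $p>0$ and finite $k$. It holds on one distribution at all large sample sizes, even if an oracle picks the best of $\exp(n^b)$ given learners, for small enough $b>0$.
- In Section 4, we prove an oracle inequality that compares a $k$-fold learner with a chain of teachers. It matches the lower bound up to logarithms whenever $p\ge (k-1)/(k+1)$, without knowledge of $p$.
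- In Section 5, we collect the optimal exponents and show that the inference Dziugaite and Roy draw from empirical scaling laws under noise cannot be strengthened within their model.

## 2 PRELIMINARIES

Let $D$ be a distribution on $\mathbb R^{d_0}\times\{\pm1\}$, and let $S\sim D^n$ have empirical distribution $\hat D_n$. For a classifier $h$, let $\ell_h(x,y)=1\{h(x)\ne y\}$, so that $D(\ell_h)$ is its risk and $\hat D_n(\ell_h)$ its training error. Let $h^*$ be the Bayes classifier, with ties labeled $+1$. Write
$$\mathcal E(h)=D(\ell_h)-D(\ell_{h^*}),\qquad \Delta(g,h)=D\{g(x)\ne h(x)\}.$$
The notation $\tilde O$ hides powers of $\log n$.

Teachers are the gated residual networks of Dziugaite and Roy, with ReLU activation, depth $L\ge2$, and common width $d\ge d_0$. The input is padded with zeros. Each hidden layer computes
$$f\mapsto f+\lambda\,\mathrm{ReLU}(\xi\odot Wf+w),$$
with a scalar layer gate $\lambda$ and a vector $\xi$ of neuron gates. The output is the sign of an affine function. All parameters lie in a fixed set of $Q$ values containing $-1,0,1$. The *size* of a network is its number of parameters.

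**Definition 2.1.** The *data complexity* $\mathcal C(\varepsilon)$ is the least size of a network $h$ with $\mathcal E(h)\le\varepsilon$. The *clean complexity* $\mathcal C^\circ(\varepsilon)$ is the least size of a network with $\Delta(h,h^*)\le\varepsilon$.

Thus $\mathcal C^\circ$ is the data complexity of the noise-free pair $(x,h^*(x))$. We always have $\mathcal C\le\mathcal C^\circ$, with equality when the Bayes error is zero.

For a prior $\pi$ on classifiers, let $c_h=\log(1/\pi\{h\})$. The Gibbs posterior $\rho_{\pi,\beta}$ has $\pi$-density proportional to $\exp(-\beta\hat D_n(\ell_h))$.

**Theorem 2.2** (Dziugaite and Roy, 2025, Thm. 5.2). *Fix $\delta\in(0,1)$ and write $r_h=D(\ell_h)$. There is a $\beta>0$, which may depend on $D$, such that a draw from $\rho_{\pi,\beta}$ has, with probability at least $1-\delta$, risk at most*
$$\inf_h\Big\{r_h+\tilde O\Big(c_h/n+\sqrt{c_h\big(r_h+\sqrt{r_h/n}\big)/n}\Big)\Big\}.$$

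For the uniform prior on the architecture of a smallest teacher, $c_h\le\mathcal C(\varepsilon)\log Q$. Optimizing $\varepsilon$ gives the two exponents quoted above. (The extra factor $n^{-1/2}$ in the complexity term of their Corollary 5.3 and Theorem 6.2 appears to be a misprint. It is absent from their Theorem 4.2 and Lemma 7.1.)

**Definition 2.3.** A *$k$-fold learner* has a random seed, independent of $S$, which determines a partition of $\{1,\dots,n\}$ into folds $F_1,\dots,F_k$ of any sizes. The learner is told the number of mistakes of every classifier on every fold. It outputs a classifier that depends only on these numbers and the seed. We write $k=\infty$ for a learner that sees all of $S$.

There is no restriction on computation, and the output need not be a network. For data-independent priors and penalties, the case $k=1$ includes Gibbs samples, posterior majority votes, and penalized minimizers of the training error. Running such methods inside $k$-fold cross-validation gives a $k$-fold learner.

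Define the *signed counts*
$$T_r(x)=\sum_{i\in F_r:\,x_i=x}y_i .$$
A classifier $h$ makes $\frac12\big(|F_r|-\sum_xh(x)T_r(x)\big)$ mistakes on $F_r$, and changing $h$ at the single point $x$ reveals $T_r(x)$. So a $k$-fold learner sees exactly the signed counts. Throughout,
$$\alpha=\frac{k-1}{k+1},\qquad \gamma=p+2-\alpha=p+1+\frac2{k+1},$$
with $\alpha=1$ and $\gamma=p+1$ when $k=\infty$.

## 3 A LOWER BOUND FOR EVERY PRIOR AND TEMPERATURE

The hard distribution has two kinds of inputs. An *exception* appears about $s$ times in the sample, always with label $-1$. A *decoy* appears about $s^2$ times, and its positive labels lead by $s$ on average. A decoy's signed count fluctuates by about $s$, so it often resembles that of an exception.

With $k$ equal folds, the signed counts of an exception agree to within $\sqrt s$. Those of a decoy do so with probability about $s^{-(k-1)/2}$. We can therefore hide $N$ exceptions among $Ns^{(k-1)/2}$ decoys, which take up $n\approx Ns^{(k+3)/2}$ samples. The exceptions then have mass $\varepsilon\approx Ns/n\approx s^{-(k+1)/2}$. A teacher only has to list the exceptions, so we may take $N\approx\varepsilon^{-p}$. This gives $n\approx\varepsilon^{-\gamma}$.

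Repeating this construction at all scales yields the following theorem. (See Appendix B for the proof.)

**Theorem 3.1.** *Fix $p>0$, a finite $k\ge1$, and $0<b<p/\gamma$. For each $n$, let $\mathcal A_n$ be a set of at most $\exp(n^b)$ $k$-fold learners. There is a distribution $D$ with $\mathcal C^\circ(\varepsilon)=O(\varepsilon^{-p})$ such that, for all large $n$,*
$$\sum_{A\in\mathcal A_n}\mathbb P\Big[\mathcal E(A(S))\le (n\log^4n)^{-1/\gamma}\Big]\le\exp(-n^b).$$

Because the sum is small, all the learners fail simultaneously, and no rule for choosing among them can help. For Gibbs posteriors, this extends to the whole continuum of temperatures.

**Corollary 3.2.** *Fix $p>0$ and $0<b<p/(p+2)$. For each $n$, let $\Pi_n$ be a set of at most $\exp(n^b)$ data-independent priors. There is a distribution $D$ with $\mathcal C^\circ(\varepsilon)=O(\varepsilon^{-p})$ such that, for all large $n$,*
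$$\mathbb E\sup_{\pi\in\Pi_n}\ \sup_{\beta\in[0,\infty]}\ \rho_{\pi,\beta}\Big\{h:\mathcal E(h)\le(n\log^4n)^{-1/(p+2)}\Big\}\le\exp(-n^b).$$

*Proof.* Every $\rho_{\pi,\beta}$ is a mixture of the conditional priors $\pi(\,\cdot\mid \hat D_n(\ell_h)=i/n)$, $0\le i\le n$. Drawing from one of these is a 1-fold learner, whose output we set to the constant $+1$ if the conditioning event is null. The expected supremum is at most the sum of the success probabilities of these $(n+1)|\Pi_n|$ learners. Apply Theorem 3.1 with a slightly larger $b$. □

For example, $\Pi_n$ may contain the uniform priors on all student architectures with at most $\exp(n^b/2)$ parameters.

To complete the picture, we record lower bounds for unrestricted learners. They use the standard hypercube construction.

**Proposition 3.3.** *Fix $p>0$ and any learner.*

*(a) There is a $D$ with zero Bayes error and $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$ on which the excess risk exceeds $(n\log^4n)^{-1/(p+1)}$ with probability tending to one.*

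*(b) There is a $D$ with $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$ on which it exceeds $(n\log^4n)^{-1/(p+2)}$ with probability tending to one.*

## 4 BEYOND THE TRAINING ERROR: A CHAINED ORACLE INEQUALITY

When $\mathcal C^\circ$ is small, a large teacher can be reached through a chain of growing teachers, each of which changes few predictions of the one before. A step that changes few predictions can fit little noise. To exploit this, the learner must estimate how often two classifiers disagree.

For finite $k$, assign each sample to a uniformly random fold, independently, and set
$$V(x)=\sum_{r=2}^k\big(T_r(x)-T_1(x)\big)^2 .$$
For $k=\infty$, let $V(x)$ be the number of training inputs equal to $x$. In both cases, define
$$\hat\Delta(g,h)=\frac1n\sum_{x:\,g(x)\ne h(x)}V(x).$$

With finitely many folds, $V(x)$ is accidentally small at some inputs, and a rich class contains pairs that disagree only there. We show that disagreement is nevertheless controlled, uniformly, by roughly $\hat\Delta^{\alpha}$.

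Let $\pi$ have countable support $\mathcal H$. Fix $h_0\in\mathcal H$ and $\delta\in(0,1)$, and put
$$\Lambda=\frac{2\log_2n+7}{\delta},\qquad u(g,h)=\frac{c_g+c_h+\log\Lambda}{n},\qquad \psi(z,u)=\sqrt{u\,(z+u)^{\alpha}}+u .$$
For a constant $K\ge1$ that depends only on $k$, define
$$\mathrm{pen}(h)=K\sqrt\Lambda\ \inf\sum_{j=1}^{J}\psi\big(\hat\Delta(g_{j-1},g_j),\,u(g_{j-1},g_j)\big),$$
where the infimum is over all $J\ge1$ and all chains $h_0=g_0,\dots,g_J=h$ in $\mathcal H$. The *chained posterior* is
$$\rho\{h\}\ \propto\ \pi\{h\}\,e^{-n\,\mathrm{pen}(h)}\,e^{-n\hat D_n(\ell_h)}. \tag{1}$$

This is a Gibbs posterior with $\beta=n$ and a reweighted prior. Sampling from it is a $k$-fold learner. For $k=1$ the reweighting does not depend on the data, and for $k=\infty$ it depends only on the unlabeled inputs.

**Theorem 4.1.** *Let $k\in\{1,2,\dots,\infty\}$ and let $\hat h$ be drawn from (1). For every $D$ and every nonrandom chain $h_0,h_1,\dots,h_J$ in $\mathcal H$ with $J\ge1$, with probability at least $1-\delta$,*
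$$\mathcal E(\hat h)\le\mathcal E(h_J)+5K\Lambda^{3/2}\sum_{j=1}^J\psi\big(\Delta(h_{j-1},h_j),\,u(h_{j-1},h_j)\big).$$

The proof is in Appendix C.

Now take $\delta=1/\log n$, and let $\pi$ mix the uniform priors on all architectures $(L,d)$ with weights proportional to $(Ld)^{-2}$. A network of size $C$ then has $c_h=O(C)$. A chain with $J=1$ gives the familiar bound $\varepsilon+\tilde O(\sqrt{\mathcal C(\varepsilon)/n})$. Longer chains do better.

**Corollary 4.2.** *With these choices, if $\mathcal C^\circ(\varepsilon)=O(\varepsilon^{-p})$ for some $p>0$ with $p\ge\alpha$, then $\mathcal E(\hat h)=\tilde O(n^{-1/\gamma})$ with probability at least $1-1/\log n$.*

*Proof.* Let $J=\lceil\gamma^{-1}\log_2n\rceil$. For $1\le j\le J$, let $h_j$ be a smallest network with $\Delta(h_j,h^*)\le2^{-j}$. Then $\Delta(h_{j-1},h_j)\le3\cdot2^{-j}$ and $u(h_{j-1},h_j)=\tilde O(2^{jp}/n)$. The latter is $\tilde O(2^{-J})$ because $\gamma\ge p+1$. So the $j$th summand is
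$$\tilde O\Big(\sqrt{2^{j(p-\alpha)}/n}+2^{-J}\Big).$$
This is $\tilde O(2^{-J})$, since $p\ge\alpha$ and $n=\Theta(2^{J(p+2-\alpha)})$. There are $O(\log n)$ summands, and $\mathcal E(h_J)\le2^{-J}$. □

## 5 OPTIMAL SCALING LAWS

Say that a learner *attains exponent $t$* on $D$ if, for every $t'<t$, its excess risk is at most $n^{-t'}$ with probability tending to one.

**Theorem 5.1.** *Let $p\ge1$. The largest exponent that one learner can attain on every distribution in a class is as follows.*

| Class of distributions | 1-fold | $k$-fold | Unrestricted |
|---|---|---|---|
| $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$, zero Bayes error | $\frac1{p+1}$ | $\frac1{p+1}$ | $\frac1{p+1}$ |
| $\mathcal C^\circ(\varepsilon)=O(\varepsilon^{-p})$ | $\frac1{p+2}$ | $\frac1{p+1+2/(k+1)}$ | $\frac1{p+1}$ |
| $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$ | $\frac1{p+2}$ | $\frac1{p+2}$ | $\frac1{p+2}$ |

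*Proof.* The middle row follows from Theorem 3.1, Proposition 3.3(a), and Corollary 4.2. The last row follows from Proposition 3.3(b) and Theorem 4.1 with $k=J=1$.

For the first row, the lower bound is Proposition 3.3(a). By Equation (12) of Dziugaite and Roy with $\beta=n$, a draw from $\rho_{\pi,n}$ has, with probability at least $1-\delta$, risk at most
$$2\inf_h\big\{\hat D_n(\ell_h)+(c_h+\log(1/\delta))/n\big\}.$$
Use the mixture prior and $\delta=1/\log n$. Take $h$ to be a smallest teacher with risk at most $n^{-1/(p+1)}$, and bound its training error by Markov's inequality. □

Each class in the table contains the one above it. The middle row is the main result. There, reaching excess risk $\varepsilon$ from the training error alone costs about $1/\varepsilon$ times more data than is necessary. Two folds reduce this factor to $\varepsilon^{-2/3}$ and three to $\varepsilon^{-1/2}$. No fixed number of folds removes it.

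Dziugaite and Roy compare their bound with an empirical exponent of $0.1$ and, for positive Bayes error, infer $p\ge8$. Corollary 3.2 and Theorem 2.2 give a distribution with $\mathcal C\le\mathcal C^\circ=O(\varepsilon^{-8})$ on which the best-tuned Gibbs posterior over students with at most $\exp(\sqrt n)$ parameters has exponent exactly $1/10$. So no sharper analysis of their model can raise the value 8, even for the clean complexity. On the same distribution, the chained posterior with $k=\infty$ attains $1/9$.

## 6 DISCUSSION AND LIMITATIONS

Under label noise, part of the scaling exponent of a Gibbs posterior can come from what the posterior ignores. Better choices of student, temperature, or data-independent prior cannot remove this part. Letting the prior depend on the training inputs can.

Theorem 3.1 concerns the 0–1 loss and folds chosen independently of the data. Folds defined by the labels can reveal both label counts at each input, and so does the cross-entropy of real-valued predictors. The theorem therefore says nothing about minibatch SGD on cross-entropy. As with any lower bound of this kind, the hard distribution depends on the family of learners.

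The chained posterior is a statistical construction, and we give no efficient way to sample from it. Its guarantee depends polynomially on $1/\delta$. Our bounds match only up to logarithmic factors, and we do not determine the exponent for $p<\alpha$.

## References

A. Antos and G. Lugosi (1998). "Strong minimax lower bounds for learning". *Machine Learning* 30.

P. Assouad (1983). "Deux remarques sur l'estimation". *C. R. Acad. Sci. Paris* 296.

J.-Y. Audibert (2004). *Classification under polynomial entropy and margin assumptions and randomized estimators*. Preprint, Universités Paris 6 et 7.

J.-Y. Audibert and O. Bousquet (2007). "Combining PAC-Bayesian and generic chaining bounds". *JMLR* 8.

P. L. Bartlett, S. Boucheron, and G. Lugosi (2002). "Model selection and error estimation". *Machine Learning* 48.

G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, and D. Soudry (2024). "How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers". *ICML*.

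O. Catoni (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

G. K. Dziugaite and D. M. Roy (2025). "The size of teachers as a measure of data complexity: PAC-Bayes excess risk bounds and scaling laws". *AISTATS*.

P. Grünwald and J. Langford (2007). "Suboptimal behavior of Bayes and MDL in classification under misspecification". *Machine Learning* 66.

Q. Han (2021). "Set structured global empirical risk minimizers are rate optimal in general dimensions". *Annals of Statistics* 49.

M. Kearns, Y. Mansour, A. Y. Ng, and D. Ron (1997). "An experimental and theoretical comparison of model selection methods". *Machine Learning* 27.

G. Lecué (2007). "Suboptimality of penalized empirical risk minimization in classification". *COLT*.

S. Li and Y. Xu (2026). *Pointwise generalization in deep neural networks*. arXiv:2605.18598.

Y. Yang (1999). "Minimax nonparametric classification. I. Rates of convergence". *IEEE Transactions on Information Theory* 45.

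X. Zhu, M. I. Ohannessian, and N. Srebro (2026). *Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification*. arXiv:2603.22644.

## A FREQUENTLY ASKED QUESTIONS

**Q: If two folds help, why does tuning the temperature on a validation set not help?**

Tuning uses the second fold only to select a posterior, and Corollary 3.2 shows that there is no good one to select. The gain in Theorem 4.1 comes from comparing the folds at each input separately.

**Q: Does the lower bound need repeated inputs?**

Theorem 3.1 does, since signed counts reveal the whole sample when all inputs are distinct. For quantized ReLU students on the real line, Corollary 3.2 also holds with an input distribution that has a density. See Remark B.4.

## B PROOFS OF THE LOWER BOUNDS

We draw $D$ at random, with independent coordinates at every scale, in the tradition of Assouad (1983) and Antos and Lugosi (1998). We also use the standard device of Poisson sample sizes. Constants hidden by $\lesssim$ and $\gtrsim$ depend only on $p$ and $k$.

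### B.1 Three lemmas

Write $\mathrm{poi}(i;\lambda)=e^{-\lambda}\lambda^i/i!$, with value zero for $i<0$. Stirling's formula gives
$$\mathrm{poi}(i;\lambda)\lesssim(1+\lambda)^{-1/2},\qquad \mathrm{poi}(m;m)\ge\frac1{e\sqrt m}\quad(m\ge1). \tag{2}$$
It also gives a $\lambda_0\ge4$, depending on $k$, such that
$$\mathrm{poi}(i;\lambda)\gtrsim\lambda^{-1/2}\quad\text{if }\lambda\ge\lambda_0\text{ and }|i-\lambda|\le(4k+1)\sqrt\lambda. \tag{3}$$

**Lemma B.1.** *Let $X,Y$ be independent Poisson variables with means $\mu+\nu$ and $\mu$, where $0\le\nu\le\sqrt\mu$. For every integer $t$ with $|t|\le4k\sqrt\mu$, we have $\mathbb P[X-Y=t]\gtrsim(1+\mu)^{-1/2}$.*

*Proof.* If $\mu\ge\lambda_0$, sum $\mathbb P[Y=i]\,\mathbb P[X=i+t]$ over the integers $i\in[\mu,\mu+\sqrt\mu]$. There are at least $\sqrt\mu/2$ terms, and each is $\gtrsim1/\mu$ by (3).

If $\mu<\lambda_0$, the probability is at least $e^{-2\mu-\nu}\mu^{|t|}/|t|!$. This is $\gtrsim1$, because $|t|$ is bounded and $t\neq0$ forces $\mu\ge(4k)^{-2}$. □

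**Lemma B.2.** *Let $(\sigma_x,O_x)$, $x\in I$, be finitely many i.i.d. pairs, with $\sigma_x\in\{\pm1\}$ and $O_x$ discrete. Suppose that*
$$\sum_o\min\big\{\mathbb P[\sigma_x=1,O_x=o],\ \mathbb P[\sigma_x=-1,O_x=o]\big\}\ge\eta .$$
*Guess all the $\sigma_x$ using $(O_x)_{x\in I}$ and any variables independent of the pairs. The number $Z$ of wrong guesses satisfies $\mathbb P[Z\le\eta|I|/4]\le e^{-\eta|I|/4}$.*

*Proof.* Let $\eta_x$ be the smaller of the two conditional probabilities of $\sigma_x$ given $O_x$. The $\eta_x$ are independent, with mean at least $\eta$.

Condition on everything used for guessing. The errors are then independent, and the guess at $x$ is wrong with probability at least $\eta_x$. Since $1-e^{-1}\ge1/2$,
$$\mathbb Ee^{-Z}\le\mathbb E\prod_x(1-\eta_x/2)\le e^{-\eta|I|/2}.$$
Apply Markov's inequality. □

We identify a real number with the corresponding point on the first coordinate axis of $\mathbb R^{d_0}$.

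**Lemma B.3.** *Let $F$ be a set of positive integers below $2^m$. There is a network of width $d_0+3$ and depth $O(1+m|F|)$ that, for every integer $i\ge0$, outputs $-1$ on $[i,i+\frac12)$ if $i\in F$, and $+1$ there otherwise.*

*Proof.* One layer can add to a single coordinate, or subtract from it, the ReLU of an affine form with coefficients in $\{-1,0,1\}$, leaving the other coordinates unchanged. Use the input $x$ and three coordinates $z,v,o$ that start at zero. For each $i\in F$:

1. Build $z=i$ from the binary digits of $i$, using the update $z\leftarrow z+\mathrm{ReLU}(z+\text{digit})$.
2. Add $\mathrm{ReLU}(x-z)$ and $\mathrm{ReLU}(z-x)$ to $v$, so that $v=|x-i|$.
3. Add $\mathrm{ReLU}(1-v)$ to $o$.
4. Reset $z$ and $v$ to zero by subtracting $\mathrm{ReLU}(z)$ and $\mathrm{ReLU}(v)$.

On $[i,i+\frac12)$, the final value of $o$ is above $\frac12$ if $i\in F$ and below $\frac12$ otherwise. Double $o$ and output the sign of $1-o$. □

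### B.2 Proof of Theorem 3.1

**Step 1: the distribution.** Put
$$N_j=\frac{2^{jp}}j,\qquad a_j=\frac{2^{-j}}{N_j},\qquad s_j=\Big(\frac{2^j}{j^2}\Big)^{2/(k+1)},\qquad q_j=\frac12\,s_j^{-(k-1)/2}.$$
Choose $j_0\ge13$ so that $N_j\ge1$ and $s_j\ge1$ for all $j\ge j_0$. Split the positive integers into consecutive blocks $I_j$, $j\ge j_0$, of sizes $|I_j|=\lceil N_j/q_j\rceil$.

Independently for each $j$ and each $x\in I_j$, let $\sigma_x=-1$ with probability $q_j$ and $\sigma_x=+1$ otherwise. Let the $U_x$ be independent and uniform on $[1,3]$. Define
$$\big(D\{(x,+1)\},\,D\{(x,-1)\}\big)=\begin{cases}\big(0,\ U_xa_j\big),&\sigma_x=-1\ \text{(exception)},\\[2pt] \big((s_j+1)a_j,\ s_ja_j\big),&\sigma_x=+1\ \text{(decoy)}.\end{cases}$$

Each point of $I_j$ has mass at most $3s_ja_j$, and $|I_j|\le4N_js_j^{(k-1)/2}$. So the block has mass at most $12/j^2$, and these masses sum to at most one. Put the remaining mass on $(0,+1)$.

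We have $h^*(x)=\sigma_x$, and each point of $I_j$ at which a classifier differs from $h^*$ adds at least $a_j$ to its excess risk.

**Step 2: its complexity.** The number of exceptions in $I_j$ is binomial, with mean between $N_j$ and $2N_j$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely it is at most $4N_j$ for all large $j$.

On this event, the blocks up to $j$ contain $O(2^{jp}/j)$ exceptions, each an integer with $O(j)$ digits. Lemma B.3 lists them with a network of size $O(2^{jp})$. This network differs from $h^*$ only on the exceptions in later blocks. For large $j$, their mass is at most $\sum_{i>j}12N_ia_i=12\cdot2^{-j}$. Hence $\mathcal C^\circ(\varepsilon)=O(\varepsilon^{-p})$ almost surely.

**Step 3: the critical block.** Let
$$n_j=s_j/a_j=2^{j\gamma}j^{-1-4/(k+1)}.$$
Given a large $n$, let $j\ge j_0$ be the least index with $n_j\ge n$, and put $s=na_j$. Since $n_j/n_{j-1}\le2^\gamma$ and $j=\Theta(\log n)$,
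$$2^{-\gamma}s_j\le s\le s_j,\qquad 2^{-j}\gtrsim(n\log^3n)^{-1/\gamma},\qquad N_j\gtrsim \frac{n^{p/\gamma}}{\log n}. \tag{4}$$

Fix a learner and its seed. Let $\phi_r=|F_r|/n$, and number the folds so that $\phi_1\ge1/k$.

In the *Poisson model*, fold $r$ instead receives an independent Poisson number of samples, with mean $n\phi_r$. Write $T(x)=(T_1(x),\dots,T_k(x))$. In this model, with $D$ random, the pairs $(\sigma_x,T(x))$ for $x\ge1$ are independent. Let $P_\pm$ be the law of $T(x)$ given $\sigma_x=\pm1$, for $x\in I_j$.

**Step 4: decoys imitate exceptions.** At an exception, given $U_x$, the variables $-T_r(x)$ are independent Poisson with means $U_xs\phi_r$. Bound the factors with $r\ge2$ by (2). Then average the first factor over $U_x$, using $\int_0^\infty\mathrm{poi}(i;\lambda)\,d\lambda\le1$. For every $t\in\mathbb Z^k$, this gives
$$P_-(t)\lesssim\frac1{s\phi_1}\prod_{r\ge2}(1+s\phi_r)^{-1/2}\lesssim\frac1{s_j}\prod_{r\ge2}(1+s\phi_r)^{-1/2}. \tag{5}$$

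Let $B=\{t\in\mathbb Z^k:|t_r|\le4ks\phi_r\text{ for all }r\}$. Under $P_-$, the mean of $|T_r(x)|$ is $2s\phi_r$. Markov's inequality and a union bound give $P_-(B)\ge1/2$.

At a decoy, the $T_r(x)$ are independent. Each is a difference of independent Poisson variables with means $\mu_r+s\phi_r$ and $\mu_r=s_js\phi_r$. Since $s\phi_r\le\sqrt{\mu_r}$, Lemma B.1 applies to each coordinate of any $t\in B$. Using $s_j\ge1$, $s\phi_1\le s_j$, and (5),
$$P_+(t)\gtrsim\prod_{r=1}^k(1+s_js\phi_r)^{-1/2}\gtrsim\frac{s_j^{-(k-1)/2}}{s_j}\prod_{r\ge2}(1+s\phi_r)^{-1/2}\gtrsim q_jP_-(t).$$
Summing over $B$ and using $q_j\le1/2$, we find a constant $\kappa=\kappa(p,k)>0$ such that
$$\sum_t\min\{(1-q_j)P_+(t),\ q_jP_-(t)\}\ge\kappa q_j. \tag{6}$$

**Step 5: fixed sample size.** By (6) and Lemma B.2, a rule that ignores $T(0)$ makes at most $\kappa N_j/4$ errors on $I_j$ with probability at most $e^{-\kappa N_j/4}$ in the Poisson model.

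The actual sample arises by conditioning every fold to have its nominal size. This event is independent of $D$, and by (2) its probability is at least $(e\sqrt n)^{-k}$.

In the actual sample, $T(0)$ takes at most $(n+1)^k$ values. Substituting each of these into the learner gives a rule that ignores $T(0)$, which we extend arbitrarily to counts that cannot occur. The learner's output is always the output of one of these rules.

Finally, excess risk at most $\kappa2^{-j}/4$ permits at most $\kappa N_j/4$ errors on $I_j$. Therefore
$$\mathbb P\big[\mathcal E(A(S))\le\kappa2^{-j}/4\big]\le(n+1)^k(e\sqrt n)^ke^{-\kappa N_j/4}, \tag{7}$$
where the probability is over $D$ and $S$. This holds for every seed, so it also holds on average over seeds.

**Step 6: one distribution for all $n$.** By (4), we have $\kappa2^{-j}/4\ge(n\log^4n)^{-1/\gamma}$ for large $n$.

Let $\Sigma_n(D)$ be the sum in the theorem. Since $b<p/\gamma$, (4) and (7) give $\mathbb E\,\Sigma_n(D)\le e^{-2n^b}$ for large $n$. Hence $\mathbb P[\Sigma_n(D)>e^{-n^b}]\le e^{-n^b}$, which is summable in $n$. By the Borel–Cantelli lemma and Step 2, almost every $D$ satisfies the theorem. □

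**Remark B.4.** Suppose that $d_0=1$ and that each prior in Corollary 3.2 is supported on finitely many ReLU networks. A block $I_j$ is critical for finitely many $n$, so it is used against finitely many networks. Each is piecewise constant with finitely many pieces.

Choose $\xi_j\in(0,\frac12)$ so that all of them are constant on $(x,x+\xi_j)$ for every $x\in I_j$. Spread the mass of $x$ uniformly over this interval, and the mass of $0$ uniformly over $(0,\frac12)$. Lemma B.3 supplies the same teachers as before.

At sample size $n$, the relevant training errors still depend on the critical block only through its signed counts. In the Poisson model, the data in other blocks are independent of that block. The data in $(0,\frac12)$ can be generated from their number using independent randomness. So Steps 3 to 6 apply, and the corollary holds with an input distribution that has a density.

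### B.3 Proof of Proposition 3.3

Keep $N_j$ and $a_j$, but take $q_j=\frac12$ and
$$D\{(x,\sigma_x)\}=v_j+a_j,\qquad D\{(x,-\sigma_x)\}=v_j\qquad(x\in I_j).$$
Here $v_j=0$ in (a), and $v_j=1/(j^2N_j)$ in (b). Each block again has mass at most $12/j^2$, and the remainder goes to $(0,+1)$.

Listing the negative points up to block $j$ takes size $O(2^{jp})$ and leaves excess risk at most $\sum_{i>j}|I_i|a_i=O(2^{-j})$. So $\mathcal C(\varepsilon)=O(\varepsilon^{-p})$.

Let $O_x$ be the pair of label counts at $x$. Given all these counts, the order of the sample is uniformly random, so any learner is a randomized function of the counts. We bound $\eta$ in Lemma B.2 under the Poisson model.

For (a), let $j$ be the least index with $n\le1/a_j=2^{j(p+1)}/j$. A point of $I_j$ is unseen with probability at least $1/e$, whatever its sign. So $\eta\ge1/(2e)$.

For (b), let $j$ be the least index with $n\le v_j/a_j^2=2^{j(p+2)}/j^3$. The Kullback–Leibler divergence between the two conditional laws of $O_x$ is $na_j\log(1+a_j/v_j)\le1$. Pinsker's inequality gives $\eta\ge\frac12(1-2^{-1/2})$.

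In both cases (6) holds with an absolute constant, and the last two bounds in (4) hold with $\gamma$ replaced by $p+1$ or $p+2$, respectively. Steps 5 and 6, with one fold and with $O_x$ in place of $T(x)$, finish the proof. □

## C PROOF OF THEOREM 4.1

Let $m(x)$ be the number of training inputs equal to $x$. In this appendix, constants depend only on $k$.

**Lemma C.1.** *Let $2\le k<\infty$ and condition on $S$. The variables $V(x)$ are independent. There are constants $K'$ and $\tau_0\in(0,1]$ such that, whenever $m(x)\ge1$:*

1. *$\mathbb EV(x)\le2m(x)$;*
2. *$\mathbb P[V(x)\le\tau m(x)]\le K'\tau^{(k-1)/2}$ for every $\tau\ge1/m(x)$;*
3. *$\mathbb P[V(x)\ge\tau_0m(x)]\ge1/2$.*

*Proof.* We have $V(x)=\|W\|^2$, where $W=\sum_{i:x_i=x}y_i\zeta_i$. The $\zeta_i$ encode the fold assignments, and are independent and uniform on the $k$ vectors $e_1,\dots,e_{k-1},-(1,\dots,1)$ in $\mathbb Z^{k-1}$. They have mean zero and $\mathbb E\|\zeta_i\|^2\le2$. This proves independence and part 1.

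For part 2, take $m\ge m(x)/2$ samples at $x$ that share a label, and condition on the folds of the others. The value of $W$ then determines how many of these $m$ samples lie in each fold. By (2), any vector $(m_1,\dots,m_k)$ of such counts has probability
$$\frac{\prod_r\mathrm{poi}(m_r;m/k)}{\mathrm{poi}(m;m)}\lesssim m(x)^{-(k-1)/2}.$$
At most $(3\sqrt{\tau m(x)})^{k-1}$ lattice points have squared norm at most $\tau m(x)$. Part 2 follows.

For part 3, choose $\tau_0$ with $K'\tau_0^{(k-1)/2}\le1/2$. If $\tau_0m(x)\ge1$, use part 2. Otherwise $V(x)<\tau_0m(x)$ forces $W=0$. Conditioning on all but one $\zeta_i$ shows that this has probability at most $1/k$. □

Write $G(h)=D(\ell_h)-\hat D_n(\ell_h)$.

**Lemma C.2.** *For a suitable $K$, with probability at least $1-(2\log_2n+5)/\Lambda$, all $g,h\in\mathcal H$ satisfy*
$$|G(g)-G(h)|\le K\sqrt\Lambda\ \psi\big(\hat\Delta(g,h),u(g,h)\big).$$

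*Proof.* We drop the arguments $(g,h)$ and write $\Delta_n$ for the fraction of training inputs on which $g$ and $h$ disagree. Note that $e^{-nu}$ sums to $1/\Lambda$ over all ordered pairs.

For a fixed pair, Bernstein's inequality gives $|G(g)-G(h)|\le\sqrt{2\Delta u}+2u/3$, except with probability $2e^{-nu}$. Since $\mathbb Ee^{-n\Delta_n}\le e^{-n\Delta/2}$, we also have $\Delta\le2(\Delta_n+u)$, except with probability $e^{-nu}$. So, except with probability $3/\Lambda$, all pairs satisfy
$$|G(g)-G(h)|\le2\sqrt{u\Delta_n}+3u .$$
It remains to show that all pairs satisfy
$$\Delta_n\lesssim\Lambda(\hat\Delta+u)^\alpha. \tag{8}$$
For $k=1$ this holds because $\Delta_n\le1$. For $k=\infty$ it holds because $\Delta_n=\hat\Delta$.

Let $2\le k<\infty$ and condition on $S$. Let $\tau\in[1/n,1]$ be a power of two. There are at most $\log_2n+1$ such values. Call a training input *light* if $m(x)\le1/\tau$, and *heavy* otherwise.

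*Light inputs.* Put $Y_x=m(x)1\{V(x)\ge\tau_0m(x)\}$, so that $Y_x\le V(x)/\tau_0$. Part 3 of Lemma C.1 and the bound $\tau m(x)\le1$ give
$$\mathbb Ee^{-\tau Y_x}\le1-\tfrac12\big(1-e^{-\tau m(x)}\big)\le e^{-\tau m(x)/4}.$$
Multiply over the light inputs at which $g$ and $h$ disagree, and apply Markov's inequality. Except with probability $e^{-nu}$, these inputs contribute at most $4\hat\Delta/\tau_0+4u/\tau$ to $\Delta_n$.

*Heavy inputs.* Those with $V(x)>\tau m(x)$ contribute at most $\hat\Delta/\tau$. The others contribute at most
$$R_\tau=\frac1n\sum_{x\text{ heavy}}m(x)1\{V(x)\le\tau m(x)\},$$
which does not depend on the pair. By part 2 of Lemma C.1 and Markov's inequality, $R_\tau\le\Lambda K'\tau^{(k-1)/2}$, except with probability $1/\Lambda$.

Take a union bound over all $\tau$, and for the light inputs also over all pairs. Except with probability $2(\log_2n+1)/\Lambda$, every pair and every $\tau$ satisfy
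$$\Delta_n\lesssim z/\tau+\Lambda\tau^{(k-1)/2},\qquad z=\hat\Delta+u.$$

If $z\ge1$, then (8) is trivial. Otherwise $1/n\le z<1$, because $\log\Lambda\ge1$. Let $\tau$ be the least power of two that is at least $z^{2/(k+1)}$. Then $\tau\in[1/n,1]$, $z/\tau\le z^\alpha$, and $\tau^{(k-1)/2}\lesssim z^\alpha$. This proves (8). □

*Proof of Theorem 4.1.* Let $\Psi$ be the sum in the theorem, and let $H(h)=\hat D_n(\ell_h)+\mathrm{pen}(h)$. We use three events.

First, on the event of Lemma C.2, summing along chains gives $|G(h)-G(h_0)|\le\mathrm{pen}(h)$ for every $h\in\mathcal H$.

Second, the normalizing constant in (1) is at least $\pi\{h_J\}e^{-nH(h_J)}$. Hence, except with probability $1/\Lambda$,
$$H(\hat h)\le H(h_J)+\frac{c_{h_J}+\log\Lambda}{n}\le H(h_J)+\Psi .$$

Third, every fixed pair has $\mathbb E\hat\Delta\le2\Delta$. This is part 1 of Lemma C.1 for $2\le k<\infty$, and is immediate otherwise. The function $\psi$ is concave and nondecreasing in its first argument, and $\psi(2z,u)\le2\psi(z,u)$. Jensen's inequality therefore gives $\mathbb E\,\mathrm{pen}(h_J)\le2K\sqrt\Lambda\,\Psi$. By Markov's inequality, $\mathrm{pen}(h_J)\le2K\Lambda^{3/2}\Psi$, except with probability $1/\Lambda$.

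The total failure probability is at most $(2\log_2n+7)/\Lambda=\delta$. When all three events hold,
$$\begin{aligned}\mathcal E(\hat h)-\mathcal E(h_J)&=\hat D_n(\ell_{\hat h})-\hat D_n(\ell_{h_J})+G(\hat h)-G(h_J)\\ &\le H(\hat h)-H(h_J)+2\,\mathrm{pen}(h_J)\\ &\le5K\Lambda^{3/2}\Psi .\qquad\square\end{aligned}$$
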